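\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cost}{\operatorname{cost}}
\title{\Large\textbf{The price of $r$ rounds in the search for one of\\ at most $L$ excellent elements}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A population of $n$ elements contains at most $L$ excellent ones. A deterministic procedure must find one of them, or report that there is none, using $r$ rounds of noiseless subset tests. We prove that the optimal worst-case number of tests is $\Theta((1+L/r)\log n)$ whenever $L\ge2$ and $n\ge L^{Cr}$, where $C$ and the implied constants are absolute. For fixed $L\ge2$ and $r$, and large $n$, the excess over the sequential optimum $\log_2 n$ is $\Theta((L/r)\log n)$. In this range, two rounds, or any larger bounded number, make finding one excellent element as costly as finding all of them, up to a constant factor. Coming within a factor $1+\varepsilon\le 2$ of sequential search takes $\Theta(L/\varepsilon)$ rounds. The upper bound uses an amortized digit-by-digit search. The lower bound uses an adversary that maintains a spread distribution on the consistent excellent sets and replaces every element about which too much has been revealed.
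\end{abstract}

\section{Introduction}\label{sec:intro}
Finding a single excellent element by subset tests is a search problem whose cost depends strongly on adaptivity. \citet{Katona} showed that, among $n$ elements, it takes about $\log_2n$ sequential tests, about $2\sqrt n$ tests in two rounds, and $n$ tests in one round. \citet{GV} proved that the optimum for $r$ rounds lies between $rn^{1/r}-2r+1$ and about $rn^{1/r}$; see \citet{ACK} and \citet{CS} for analogues with linear queries. These lower bounds use very large excellent sets. Gerbner and Vizer asked what happens when the number of excellent elements is known to be at most a given value.

The same question arises in the statistical model of \citet{NK}, where each element is excellent with probability $\lambda/n$. They choose a constant truncation level $L$ and guarantee success on every nonempty excellent set of size at most $L$. Their design is a disjunct family, which identifies the whole set. They ask how small a two-round design can be if it is only \emph{one-finding}, that is, if it need only identify one member. They also ask how the coefficient of $\log n$ depends on the number of rounds, and whether it tends to the sequential value.

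Here we answer these questions, up to absolute constants, for the worst-case number of tests. For fixed $L\ge2$ and $r\ge1$, and large $n$, the optimal $r$-round one-finding design uses
\[
\bigl(1+\Theta(L/r)\bigr)\log_2 n
\]
tests. The order of magnitude remains the same as long as $L\le n^{1/(Cr)}$.

\subsection{Problem formulation}\label{subsec:formulation}
Let $E\subseteq[n]=\{1,\dots,n\}$ be the unknown excellent set. A test $A\subseteq[n]$ is positive if $A\cap E\neq\varnothing$ and negative otherwise. An $r$-round procedure chooses the tests of each round as a deterministic function of the answers in earlier rounds. It is \emph{$L$-admissible} if, whenever $|E|\le L$, it outputs a member of $E$ or correctly reports that $E=\varnothing$. We study
\[
W_n^{(r)}(L)=\min_{\Pi}\ \max_{|E|\le L}\ \{\text{number of tests that $\Pi$ makes on $E$}\},
\]
where $\Pi$ ranges over $L$-admissible $r$-round procedures. This is a guaranteed testing budget. We make no claim about the expected cost under the Bernoulli prior, which is a different quantity. Throughout, $\log$ denotes the base-two logarithm, and entropy $H$ and mutual information $I$ are measured in bits.

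The two extremes of adaptivity are understood. Sequential search takes $\log n+O(1)$ tests \citep{Katona}; see also \citet{ADL}. One-round designs are the single-user tracing codes of \citet{CR}. Their lower bound and the construction of \citet{AA} give $\Theta(L\log n)$ tests for large $n$. \citet{BH} and \citet{Bshouty} study related problems with several outputs and with randomization, again in the non-adaptive or the fully adaptive setting.

Less was known in between. Two rounds and $O(L\log n)$ tests suffice to find all excellent elements \citep{DGV}, and \citet{Vor} finds more than half of $L$ of them in two rounds with $(L+o(1))\log n$ tests. The counting bound, which gives about $L\log n$ for full recovery, gives only $\log n$ when one element is sought. To our knowledge, no larger coefficient of $\log n$ was known to be necessary for any $r\ge2$ and any fixed $L$.

Section~\ref{sec:main} states and proves the main theorem. Section~\ref{sec:num} gives a short numerical illustration, and Section~\ref{sec:concl} lists what remains open.

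\section{Search in $r$ rounds with few excellent elements}\label{sec:main}

\subsection{Main result}
All constants implied by $O$, $\Omega$ and $\Theta$ are absolute.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for all integers $L\ge2$, $r\ge1$ and $n\ge L^{Cr}$,
\[
\Bigl(1+c\,\frac Lr\Bigr)\log n\ \le\ W_n^{(r)}(L)\ \le\ \Bigl(1+C\,\frac Lr\Bigr)\log n+Cr\log\frac{\log n}{r}.
\]
In particular, $W_n^{(r)}(L)=\Theta((1+L/r)\log n)$ throughout this range.
\end{theorem}

The scale $L/r$ has a simple explanation. A procedure must learn about $w=(\log n)/r$ bits of some excellent element's address in each round. An adversary can afford to add $k=L/r$ excellent elements in each round, wherever the procedure is looking. Learning $w$ bits about each of them takes $kw$ tests, which suggests a total of $rkw=(L/r)\log n$. The difficulty is that the procedure needs only one element and may try to concentrate its information there. A bound on the average information per element is therefore not enough.

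We first prove the upper bound. Sections~\ref{subsec:many} and~\ref{subsec:few} give the lower bound when $L/r$ is bounded and when it is large, respectively.

\subsection{An $r$-round construction attaining the upper bound}\label{subsec:upper}
An element is \emph{certified} if it lies in a positive test whose other elements all lie in negative tests. A certified element is excellent, whatever the size of $E$. The next lemma is essentially known \citep{AA,BH}.

\begin{lemma}\label{lem:gadget}
Let $u\ge2$ and let $j$ be a power of two. There is a family of $O(j\log u)$ tests on $[u]$ that certifies some element whenever $1\le|E|\le j$. For $j=1$, $\log u+O(\log\log 4u)$ tests suffice.
\end{lemma}

\begin{proof}
For each $i=1,2,4,\dots,j$, take $\lceil30i\ln(u+1)\rceil$ random tests, each containing each element independently with probability $1/(2i)$. Let $F,F'$ be disjoint sets with $i/2<|F|\le i$ and $|F'|\le i$. With probability at least $1/(4e)$, a given test meets $F\cup F'$ in exactly one point and that point is in $F$. There are at most $(u+1)^{2i}$ such pairs, so by the union bound we can fix tests that achieve this for every pair.

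Suppose $i/2<|E|\le i$, and let $E'$ consist of the non-excellent elements lying in no negative test. If $|E'|\ge i$, an $i$-subset $F\subseteq E'$ and $F'=E$ give a contradiction. So $|E'|<i$, and the pair $(E,E')$ gives a certified element.

For $j=1$, take the least $s$ with $\binom{s}{\lceil s/2\rceil}\ge u$. Use $s$ tests, and put the elements in distinct $\lceil s/2\rceil$-subsets of them.
\end{proof}

\begin{proposition}\label{prop:upper}
For all $n\ge2$ and $L,r\ge1$,
\[
W_n^{(r)}(L)\le\log n+O\Bigl(L+\frac Lr\log n+r\log\Bigl(2+\frac{\log n}r\Bigr)\Bigr).
\]
\end{proposition}

\begin{proof}
Add the test $[n]$ to the first round, and stop if it is negative. Put $b=\lceil r/2\rceil$ and $u=\lceil n^{1/b}\rceil$, and give the elements distinct $b$-digit addresses in base $u$. Let $j_0$ be the least power of two with $j_0\ge\max\{1,2L/r\}$.

We fix one digit at a time, keeping a block that contains an excellent element. Split the block into $u$ sub-blocks by the next digit. Treat these as elements and apply Lemma~\ref{lem:gadget} with $j=j_0$. If no sub-block is certified, double $j$ and try again in the next round. When one is certified, it becomes the current block.

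Suppose that a digit causes $f\ge1$ failures. Then more than $2^{f-1}j_0$ sub-blocks contain excellent elements, so at least $2^{f-1}j_0$ excellent elements are left behind. Summing over such digits gives
\[
\sum 2^{f-1}j_0\le L-1 .
\]
There are thus fewer than $r/2$ failures, and at most $r$ rounds. The repeated attempts use $O(L\log u)$ tests in total. The first attempts use $O(bj_0\log u)=O(L\log u)$ tests if $j_0>1$, and $\log n+O(b\log\log4u)$ tests if $j_0=1$. Finally, $\log u\le1+(2/r)\log n$.
\end{proof}

\subsection{No admissible procedure attains the sequential rate}\label{subsec:many}

\begin{proposition}\label{prop:many}
Let $n,L\ge2$ and $v=\min\{L-1,r\}$. Then
$W_n^{(r)}(L)\ge\log n+v\bigl(\frac{\log n}{20r}-5\bigr)$.
\end{proposition}

\begin{proof}
The adversary keeps at most $L$ nonempty subsets of $[n]$, called boxes, starting with the single box $[n]$. Every positive test contains a box, and every negative test misses all boxes. Any choice of one element per box is then consistent with the answers. Hence the procedure cannot finish until some box is a singleton.

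In a round with $m$ tests, the \emph{pattern} of an element is the set of these tests that contain it. In a \emph{plain move}, the adversary replaces each box by its largest class of equal patterns, and declares positive the tests that contain a new box. Each box keeps at least a fraction $2^{-m}$ of its elements.

There is also a \emph{saving move}, which creates at most one extra box and keeps at least a fraction $2^{-0.9m-4}$. Split the tests into parts $\mathcal H_1,\mathcal H_2$, each of size at least $(m-1)/2$. Call a pattern thin if it has fewer than $m/10$ tests in one of the parts. By the exponential Markov inequality, the number of thin patterns is at most
\[
2\cdot2^m\,4^{m/10}(5/8)^{(m-1)/2}\le2^{0.9m+2}.
\]
If at least a quarter of every box has thin patterns, the plain move already keeps the required fraction.

Otherwise take a box $B$ in which less than a quarter of the elements have thin patterns. Draw $x_1,x_2\in B$ independently and uniformly, and let $S_i$ be the set of tests in $\mathcal H_i$ that contain $x_i$. Let $B_1$ consist of the elements of $B$ whose pattern agrees with that of $x_1$ outside $S_2$, and define $B_2$ symmetrically. Given $x_2$, the set $B_1$ is the class of $x_1$ in a partition of $B$ into at most $2^{m-|S_2|}$ classes. So $|B_1|<2^{|S_2|-m-2}|B|$ with probability at most $1/4$, and likewise for $B_2$. We can therefore fix $x_1,x_2$ with $|S_i|\ge m/10$ and $|B_i|\ge2^{-0.9m-2}|B|$ for $i=1,2$.

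Replace $B$ by $B_1$ and $B_2$. Replace every other box by its largest class of patterns that agree outside $S_1$. The tests in $S_i$ contain $B_i$, and every other test contains or misses each new box. So any test that meets a new box contains one, and these tests are declared positive.

Call a round long if $m\ge(\log n)/(2r)$. The adversary makes the saving move in the first $v$ long rounds and the plain move otherwise. Let $\tau$ be the total number of tests made. If there are at least $v$ long rounds, then $\log n\le\tau-v(\frac{\log n}{20r}-4)$. If not, all long rounds get saving moves, and the other rounds contain at most $\frac12\log n$ tests. Then $\log n\le0.9\tau+0.05\log n+4v$. Either inequality gives the claim.
\end{proof}

\subsection{No admissible procedure can use $o((L/r)\log n)$ tests}\label{subsec:few}
The main part of the proof is the following statement.

\begin{proposition}\label{prop:few}
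There is an absolute constant $K$ with the following property. Let $k,w,R$ be positive integers with
\[
L\ge KkR,\qquad w\ge K\log L,\qquad \log n\ge KwR .
\]
Then no $L$-admissible $R$-round procedure makes at most $m=kw$ tests in each round.
\end{proposition}

We fix these parameters for the rest of the proof. Implied constants will not depend on $K$. Note that $k,R\le L$, and that any fixed polynomial in $L$ and $w$, multiplied by $2^{-w/2}$, is less than $1/(10L)$ once $K$ is large.

The adversary keeps a random excellent set that is consistent with its answers and in which no element is likely to appear. In each round it adds $O(k)$ elements, called masks, that act as noise. The answers still expose some elements. These are removed, and the positive tests that relied on them are covered again by resampling.

\subsubsection*{Spread sets}
Let $\Gamma$ be a finite set and $q:\Gamma\to(0,\infty)$, and write $q(F)=\prod_{e\in F}q(e)$. A random set $G\subseteq\Gamma$ is \emph{$q$-spread} if $\Pb(F\subseteq G)\le q(F)$ for every $F\subseteq\Gamma$; compare \citet{Tal} and \citet{ALWZ}. We use the following immediate facts.
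\begin{itemize}
\item A subset of a $q$-spread set is $q$-spread, however it is selected. So is a mixture of $q$-spread sets.
\item If $G_1$ and $G_2$ live on disjoint parts of $\Gamma$, $G_1$ is $q$-spread, and $G_2$ is $q$-spread conditionally on $G_1$, then $G_1\cup G_2$ is $q$-spread.
\item After conditioning on an event of probability at least $1/b$, a $q$-spread set is $bq$-spread.
\end{itemize}
Also, if $Y$ is a random subset of a finite set $\mathcal J$ and $b_j$ are real numbers, then
\begin{equation}\label{eq:code}
H(Y)\le\E\sum_{j\in Y}b_j+2\sum_{j\in\mathcal J}2^{-b_j}.
\end{equation}
This is Gibbs' inequality for the law proportional to $\prod_{j\in Y}2^{-b_j}$.

The next lemma is a mutual-information version of the density-restoring partition of \citet{GPW}.

\begin{lemma}\label{lem:core}
Let $G$ be $q$-spread, let $X$ be a finitely valued random variable, and let $b>0$. There is a set $T\subseteq G$, determined by $(G,X)$, such that $\E|T|\le I(G;X)/b$ and $G\setminus T$ is $2^{b+2}q$-spread conditionally on each value of $X$.
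\end{lemma}

\begin{proof}
Put $q'=2^{b+2}q$. Let $P$ be the law of $G$ and $P_x$ its law given $X=x$. We partition the support of $P_x$ greedily. If $\mathcal R_i$ is the family of sets that remains at step $i$, choose an inclusion-maximal $T_i$ with
\[
P_x(T_i\subseteq G\mid\mathcal R_i)\ge q'(T_i).
\]
Such a set exists because $\varnothing$ qualifies. Remove the part $\mathcal P_i=\{G\in\mathcal R_i:T_i\subseteq G\}$, and put $T=T_i$ on it. By maximality, $G\setminus T_i$ is $q'$-spread under $P_x(\cdot\mid\mathcal P_i)$. Mixing over $i$ gives the spread assertion.

Let $\pi_i=P_x(\mathcal P_i)$ and $\rho_i=P_x(\mathcal R_i)$. Since $P(\mathcal P_i)\le q(T_i)$, we have $\pi_i\ge\rho_i2^{(b+2)|T_i|}P(\mathcal P_i)$. The log-sum inequality gives
\[
D(P_x\|P)\ge(b+2)\E_x|T|-\sum_i\pi_i\log(1/\rho_i).
\]
Put $\epsilon=P_x(T\ne\varnothing)$. Only the last part can have $T_i=\varnothing$, so $\rho_i\ge1-\epsilon$ for all $i$. The intervals $[\rho_i-\pi_i,\rho_i]$ tile $[0,1]$, and hence
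\[
\sum_i\pi_i\ln\frac1{\rho_i}\le\int_0^1\ln\frac1{\max\{z,1-\epsilon\}}\,dz=\epsilon\le\E_x|T|.
\]
Thus $D(P_x\|P)\ge b\,\E_x|T|$. Now average over $x$.
\end{proof}

\subsubsection*{Masks}
A \emph{token} is an element of $[n]$ together with a label. Labels allow us to take disjoint copies of a set of tokens. A token lies in a test if its element does. A \emph{configuration} is a set of tokens in which each token $e$ has a \emph{duty} $J(e)$, which is a set of tests in which $e$ lies. The configuration \emph{covers} the tests that appear in its duties. Spreadness of a configuration refers only to its set of tokens.

Fix a set $\cN$ of at most $m$ tests, the \emph{new} tests. For a set $S$ of tokens, let $N(S)$ be the set of new tests in which some token of $S$ lies. Fix also a finite set $\Gamma$ of tokens and a number $p>0$. An \emph{$h$-mask} consists of
\begin{itemize}
\item a $p$-spread random configuration $M$ on $\Gamma\times[h]$, whose duties are subsets of $\cN$ of size at most $w$, with union denoted by $Z$;
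\item a finitely valued random variable $U$, and a set $Z_0\subseteq Z$ determined by $U$.
\end{itemize}
We choose a mask extremally, so that adding tokens cannot greatly increase the entropy of $Z$. This is in the spirit of the extremal choice in the proof of Pl\"unnecke's inequality by \citet{Pet}. The mask obtained then hides every subset of an independent spread set, even a subset selected after seeing the mask.

\begin{lemma}\label{lem:mask}
For some $h\le2^{3w}$ there is an $h$-mask with $\E|M|\le5k$ and the following property. Let $G$ be a $p$-spread set, independent of the mask, with $\E|G|\le L$. Suppose that either $G\subseteq\Gamma$ and $\eta=3L2^{-w}$, or $G\subseteq\Gamma\times[h]$ and $\eta=5k$. Then there are $\Delta\subseteq G$ and $Q\subseteq\cN$, determined by $(G,U)$, such that:
\begin{enumerate}[(a)]
\item $|Q|=w|\Delta|$ and $\E|Q|\le\eta$;
\item each token of $G\setminus\Delta$ lies in fewer than $w$ new tests outside $Z_0\cup Q$;
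\item every random set $S\subseteq G\setminus\Delta$, which may depend on the mask, satisfies
\[
I\bigl(S;\,Z\cup Q\cup N(S)\mid U\bigr)\le3w\,\E|S|+3\eta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Define the value of a mask by
\[
\Phi=H(Z\mid U)+3\E|Z_0|-w\,\E|M|,
\]
and let $V(h)$ be its supremum over $h$-masks. The function $V$ is nondecreasing, with values in $[0,4m]$. For one of the $w$ numbers $i=w,w+2,\dots,3w-2$ we therefore have $V(2^{i+2})-V(2^i)\le4k$. Hence some $h\in[2^i,2^{i+1})$ satisfies
\[
V(h+1)-V(h)\le4k2^{-w},\qquad V(2h)-V(h)\le4k .
\]
Fix an $h$-mask with $\Phi\ge V(h)-2^{-w}$. Then $w\,\E|M|\le4m+1$, so $\E|M|\le5k$.

By independence, the disjoint union of $M$ and $G$ is $p$-spread. So adjoining any subset of $G$ to $M$, with duties of at most $w$ new tests each, gives the configuration of an $(h+1)$-mask in the first case and of a $2h$-mask in the second. In both cases, any such mask has value at most $\Phi+\xi$, where $\xi=\eta-2L2^{-w}$.

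Start with $\Delta=Q=\varnothing$ and scan $G$ in a fixed order. If the current token lies in at least $w$ new tests outside $Z_0\cup Q$, put it in $\Delta$, give it the first $w$ of these as its duty, and add them to $Q$. This gives (b) and $|Q|=w|\Delta|$. Moreover, $Q$ is determined by $(\Delta,U)$.

Adjoin $\Delta$ to $M$, and replace $U$ by $(U,\Delta)$ and $Z_0$ by $Z_0\cup Q$. Given $U$, the sets $\Delta$ and $Z$ are independent. Given $Q$, we can recover $Z$ from $Z\cup Q$ and $|Q|$ further bits. Hence $H(Z\cup Q\mid U,\Delta)\ge H(Z\mid U)-\E|Q|$. The new value is thus at least $\Phi+(3-1-1)\E|Q|$, which proves (a).

For (c), let $Q'=Q\cup(N(S)\setminus Z_0)$ and $s=\E(|\Delta|+|S|)$. The set $Q'$ is determined by $(U,\Delta,S)$, and $Z\cup Q'=Z\cup Q\cup N(S)$. By (b), the tokens of $\Delta\cup S$ can be given duties of size at most $w$ with union $Q'$. Adjoining them to $M$, with $U$ and $Z_0$ unchanged, shows that
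\[
H(Z\cup Q'\mid U)\le H(Z\mid U)+ws+\xi .
\]
Next, $G$ is independent of $(Z,U)$, and $\Delta$ is determined by $(G,U)$. By \eqref{eq:code} with all $b_j=w$,
\[
I(\Delta,S;Z\mid U)\le I(S;Z\mid U,G)\le H(S\mid G)\le w\,\E|S|+2L2^{-w}.
\]
Since $\E|Q'|\le ws$, it follows that
\[
H(Z\cup Q'\mid U,\Delta,S)\ge H(Z\mid U)-w\,\E|S|-2L2^{-w}-ws .
\]
Subtracting, we get $I(\Delta,S;Z\cup Q'\mid U)\le3w\,\E|S|+2\E|Q|+\eta$. Together with (a), this proves (c).
\end{proof}

\subsubsection*{Replacing exposed tokens}
Duties may also contain tests from earlier rounds. Suppose that every test $A$, old or new, has a \emph{price} $a(A)\in[0,w]$, and that
\begin{equation}\label{eq:kraft}
\sum_A2^{-a(A)}\le3m .
\end{equation}
The price of a duty is the sum of the prices of its tests.

The next lemma replaces a set of tokens by one that is spread even when the original is known. It repeatedly resamples from a posterior law, a device that \citet{MNSZ} used to prove the spread lemma.

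\begin{lemma}\label{lem:repair}
In the setting of Lemma~\ref{lem:mask}, let $\Gamma_0$ be a fixed set of tokens such that $G\cap\Gamma_0$ is $q$-spread. Let $g\ge1$ and $1\le D\le w$ be integers, and put $g^*=\lfloor g/2\rfloor+1$. Let $S_0\subseteq(G\setminus\Delta)\cap\Gamma_0$ be a random configuration whose duties have size at most $4w$ and price at most $3wg$. Put $s_0=\E|S_0|$. Using fresh randomness, one can construct a configuration $S^*$ on fewer than $2^{D+1}$ copies of $\Gamma_0$ such that:
\begin{enumerate}[(a)]
\item conditionally on all previously defined random variables, $S^*$ is $2^{60wg+2}q$-spread;
\item $N(S^*)\subseteq Z\cup Q\cup N(S_0)$, and the duties of $S^*$ have size at most $2w$ and price at most $3wg^*$;
\item $\E|S^*|\le4s_0+2k2^{-g}+2^{D+1}\eta/w$;
\item the expected number of tests covered by $S_0$ but not by $S^*$ is at most
\[
\lceil2w2^{-D}\rceil\bigl(2^{-D}(2s_0+Dk)+2^{D+1}\eta/w\bigr).
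\]
\end{enumerate}
\end{lemma}

\begin{proof}
To \emph{halve} a configuration, list each duty in decreasing order of price and deal its tests alternately into two parts. This gives two configurations on the same tokens. A duty of price at most $3wg$ yields parts of price at most $(3wg+w)/2\le3wg^*$.

For $d\ge1$, a \emph{piece of depth $d$} is a random object with two components. The first is a copy of $G$ and the mask, with their original joint law. The second is a configuration $S\subseteq(G\setminus\Delta)\cap\Gamma_0$ whose duties have size at most $\lceil4w2^{-d}\rceil$ and price at most $3wg^*\le3wg$. Halving $S_0$ gives two pieces of depth $1$.

We process a piece of depth $d\le D$ as follows. Let $Y$ be the set of tests covered by $S$, and put
\[
X=\bigl(U,\ Z\cup Q\cup N(S),\ Y\bigr).
\]
Given $U$, the set $S$ is $q$-spread, because $G$ is independent of $U$. Apply Lemma~\ref{lem:core} conditionally on $U$, with $b=60wg$. It gives $T\subseteq S$ such that $S\setminus T$ is $2^{60wg+2}q$-spread given $X$, and
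\begin{equation}\label{eq:T}
\E|T|\le I(S;X\mid U)/(60wg).
\end{equation}
Now draw a new copy of the whole piece from its conditional law given $X$, using fresh randomness, and mark it with primes. Put $S'\setminus T'$, with its duties, into $S^*$ on a new copy of $\Gamma_0$. Halve $T'$. The primed piece has the same unconditional law as the unprimed one, so this gives two pieces of depth $d+1$. Pieces of depth $D+1$ are abandoned.

Given everything generated before it, each contribution to $S^*$ has the law of $S\setminus T$ given $X$. This proves (a). Since $X'=X$, the set $Z\cup Q\cup N(S)$ contains $N(S')$, and it can only shrink when we pass from a piece to its two children. This proves (b). Since $Y'=Y$, each test covered by $S_0$ is covered by $S^*$ or by an abandoned piece.

It remains to estimate sizes. Apply \eqref{eq:code} to $Y$ with $b_A=a(A)+g+2d$. One duty contributes at most
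\[
3wg+(g+2d)(4w2^{-d}+1)\le12wg,
\]
because $1\le d\le w$. By \eqref{eq:kraft}, $H(Y)\le12wg\,\E|S|+6m2^{-g}4^{-d}$. Lemma~\ref{lem:mask}(c) now gives
\[
I(S;X\mid U)\le15wg\,\E|S|+6m2^{-g}4^{-d}+3\eta .
\]
Let $s_d$ be the total expected size of the $2^d$ configurations at depth $d$. Then $s_1=2s_0$, and \eqref{eq:T} gives
\[
s_{d+1}\le\tfrac12s_d+k2^{-g-d}+2^d\eta/w\qquad(1\le d\le D).
\]
Summing this recurrence bounds $\E|S^*|\le\sum_{d=1}^Ds_d$ as in (c). Iterating it gives
\[
s_{D+1}\le2^{-D}(2s_0+Dk)+2^{D+1}\eta/w .
\]
Duties at depth $D+1$ have size at most $\lceil2w2^{-D}\rceil$, so (d) follows.
\end{proof}

\subsubsection*{The adversary}
\begin{proof}[Proof of Proposition~\ref{prop:few}]
Suppose that such a procedure exists. Regard $[n]$ as a test answered positively in round $0$. At time $t$, give a test from round $t'\le t$ the price $\min\{t-t',w\}$. Then \eqref{eq:kraft} holds, since its left side is at most $2m+(R+1)m2^{-w}$.

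Let $\cC$ denote the set of elements that lie in no negative test so far. We show that, for an absolute constant $K_0$, the adversary can maintain the following state after each round $t\le R$. There are a finite label set $\Lambda$, a \emph{rank} $g\in\{1,\dots,t+1\}$ for each label, a number $p>0$, and a random configuration $G$ on $\cC\times\Lambda$ such that:
\begin{enumerate}[({A}1)]
\item $G$ always covers all positive tests;
\item the duty of a token of rank $g$ has size at most $3w$ and price at most $3wg$;
\item $G$ is spread with weight $p2^{-120wg}$ on tokens of rank $g$, and $p|\Lambda|\le2^{K_0w(t+1)}/n$;
\item always $\cost(G)\le1+K_0kt$, where
\[
\cost(G)=|G|+\frac4w\sum_{e\in G}\max\{|J(e)|-2w,\,0\}.
\]
\end{enumerate}
The ranks serve to amortize the replacements. Old duties are expensive to describe, but a token of high rank has a reserve in (A3), and Lemma~\ref{lem:repair} releases about half of that reserve.

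Take $K>2K_0$. Then the elements of any realization of $G$ form a nonempty set of size at most $L$ that is consistent with all answers. At $t=R$, a given element belongs to this set with probability at most $p|\Lambda|<1$. So some realization contradicts the procedure's output. It therefore suffices to maintain the state.

At $t=0$, use one label of rank $1$, one uniformly random element with duty $\{[n]\}$, and $p=2^{120w}/n$. Now assume the state after round $t-1$, and let $\cN$ be the tests of round $t$. Raise every rank by one and put $p_1=2^{120w}p$. Then $G$ is spread with weights $q_1=p_12^{-120wg}$. Each price rises by at most one, so (A2) remains true.

\medskip\noindent\emph{Step 1: adding two masks.}
Apply Lemma~\ref{lem:mask} to $\Gamma=\cC\times\Lambda$ and $p$. Take two copies of the mask, independent of each other and of $G$. Put their configurations $M_1,M_2$ on new labels of rank $1$, where $q_1=p$. We call $G$, $M_1$ and $M_2$ the \emph{sources}. Apply the conclusion of the lemma to $G$ and to $M_2$ using the first mask, and to $M_1$ using the second. This gives three pairs $(\Delta,Q)$.

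Let $G^\circ$ be the union of the sources, with the three sets $\Delta$ deleted. It is $q_1$-spread. Let $y\subseteq\cN$ be the union of the two sets $Z$, the three sets $Q$, and $N(G^\circ)$. Add each test of $y$ that is in none of the sets $Z$ or $Q$ to the duty of one token of $G^\circ$ lying in it. By Lemma~\ref{lem:mask}(b), each token receives fewer than $w$ tests, all of price zero. Duties now have size at most $4w$, and at most $2w$ for mask tokens. At most $m$ tests were added, so
\begin{equation}\label{eq:cost1}
\E\cost(G^\circ)\le\E\cost(G)+4k+10k .
\end{equation}
A test of $y$ that $G^\circ$ does not cover belongs to one of the sets $Q$ or to the duty of a deleted mask token. By Lemma~\ref{lem:mask}(a), the expected number of such tests is $O(k)$. The old positive tests are all covered unless a token of $G$ was deleted, which has probability at most $3L2^{-w}$.

\medskip\noindent\emph{Step 2: replacing tokens.}
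Since $H(y)\le m$, Lemma~\ref{lem:core} with $b=w$ gives $T\subseteq G^\circ$ such that $\E|T|\le k$ and $G^\circ\setminus T$ is $2^{w+2}q_1$-spread given $y$. Let $B$ be the set of tokens of $G^\circ$ whose duty has size more than $3w$. For each source and each rank $g$, apply Lemma~\ref{lem:repair} to the corresponding part $S_0$ of $T\cup B$, using the mask assigned to that source in Step 1. Give the replacements new labels of rank $g^*$. We choose the depths as follows.
\begin{itemize}
\item For the source $G$, take $D=\lfloor w/2\rfloor$. Here $\eta=3L2^{-w}$, $s_0\le L$, and there are at most $R$ ranks. The replacements have total expected size at most $4\sum s_0+O(k)$. The expected number of tests that they fail to cover is $O(L^2w2^{-w/2})$.
\item For $M_1$ and $M_2$, take $D=\lceil\log w\rceil$. Here $\eta=5k$, $g=1$ and $s_0\le k$. The expected size of the replacements and the expected number of tests that they fail to cover are both $O(k)$. All of these tests are new.
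\end{itemize}
Let $G^*$ consist of $G^\circ\setminus(T\cup B)$ and all the replacements. A token of $B$ contributes at least $5$ to the cost, and a replacement token contributes $1$. With \eqref{eq:cost1}, this gives
\[
\E\cost(G^*)\le\E\cost(G^\circ)-5\E|B|+4\E|T\cup B|+O(k)\le\E\cost(G)+O(k).
\]
The configuration $G^*$ satisfies (A2), and $N(G^*)\subseteq y$.

Put $p_2=2^{120w+2}p_1$. Since $g^*\le g/2+1$,
\[
2^{60wg+2}\,p_12^{-120wg}\le p_22^{-120wg^*}.
\]
The retained tokens are spread given $y$, and each replacement is spread given everything before it. Hence, given $y$, the configuration $G^*$ is spread with weight $p_22^{-120wg}$ on tokens of rank $g$. Its label set $\Lambda^*$ has size at most $2^{O(w)}|\Lambda|$.

\medskip\noindent\emph{Step 3: covering the remaining new tests.}
For $z\subseteq\cN$, let $\cC(z)$ be the set of elements of $\cC$ that lie in no new test outside $z$. All elements of $G^*$ belong to $\cC(y)$. Put $\nu=2^{-w}/(p_2|\Lambda^*|)$. Starting with $z=y$, repeatedly delete from $z$ a test that contains fewer than $\nu$ elements of $\cC(z)$. Call the result $y^*$; it is a function of $y$. We have $|\cC(y)\setminus\cC(y^*)|\le m\nu$. Given $y$, the probability that $G^*$ uses an element of this difference is therefore at most $m2^{-w}$.

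For each test $A\in y^*$ not covered by $G^*$, add an independent token of rank $1$ with duty $\{A\}$. Choose its element uniformly from $A\cap\cC(y^*)$, and its label uniformly from a copy of $\Lambda^*$ reserved for $A$. Each possible token has probability at most $1/(\nu|\Lambda^*|)=2^wp_2$. The expected number of tokens added is $O(k)$.

Call the resulting configuration $G^{**}$. Given $y$, it is spread with weights $p_32^{-120wg}$, where $p_3=2^{121w}p_2$. It has at most $(m+1)|\Lambda^*|$ labels. For an absolute constant $K_1\ge1$,
\[
\E\cost(G^{**})\le1+K_0k(t-1)+K_1k .
\]

\medskip\noindent\emph{Step 4: choosing the answers.}
Take $K_0\ge2K_1$. Since $1+K_0kt\le L$, Markov's inequality shows that $\cost(G^{**})\le1+K_0kt$ with probability at least $1/L$. The probability that an old positive test is uncovered, or that an element outside $\cC(y^*)$ is used, is
\[
3L2^{-w}+O(L^2w2^{-w/2})+m2^{-w}\le\frac1{2L}
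\]
at most. So there is a value of $y$ given which, with probability at least $1/(2L)$, the cost bound holds and neither failure occurs.

Fix this value. Answer the tests in $y^*$ positively and the other new tests negatively, so that $\cC$ becomes $\cC(y^*)$. The new configuration is $G^{**}$ conditioned on this value of $y$ and on the event just described. It satisfies (A1), (A2) and (A4), and it is spread as in (A3) with parameter $2Lp_3$. During the round, $p|\Lambda|$ has grown by a factor of at most $2^{O(w)}$. Thus (A3) holds if $K_0$ is a large enough absolute constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound follows from Proposition~\ref{prop:upper}. For the lower bound, take $C\ge\max\{4K^2,200\}$.

If $L<32K^2r$, then $\min\{L-1,r\}\ge L/(32K^2)$. Since $\log n\ge200r$, Proposition~\ref{prop:many} gives the bound with $c=1/(1280K^2)$.

If $L\ge32K^2r$, put
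\[
R=2r,\qquad k=\Bigl\lfloor\frac L{2Kr}\Bigr\rfloor,\qquad w=\Bigl\lfloor\frac{\log n}{2Kr}\Bigr\rfloor .
\]
These satisfy the hypotheses of Proposition~\ref{prop:few}. An $r$-round procedure with at most $rkw$ tests in total can be run in $2r$ rounds of at most $kw$ tests each, by subdividing its rounds. Hence
\[
W_n^{(r)}(L)>rkw\ge\frac{L\log n}{16K^2r}\ge\Bigl(1+\frac{L}{32K^2r}\Bigr)\log n.\qedhere
\]
\end{proof}

\subsection{Discussion}\label{subsec:discussion}
The results separate three regimes.
\begin{enumerate}[(a)]
\item \emph{Few rounds.} For bounded $r\ge2$ and $n\ge L^{Cr}$, the optimum is $\Theta(L\log n)$. This is also the order of the cost of finding all excellent elements in two rounds \citep{DGV}. A two-round one-finding design can therefore save only a constant factor over the best two-round design for full recovery.

\item \emph{Many rounds.} For fixed $L\ge2$ and $0<\varepsilon\le1$, the least $r$ for which
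\[
\limsup_{n\to\infty}W_n^{(r)}(L)/\log n\le1+\varepsilon
\]
is $\Theta(L/\varepsilon)$. The coefficient of $\log n$ tends to the sequential value $1$ as $r\to\infty$, but no finite $r$ attains it.

\item \emph{Large excellent sets.} Suppose that $n<L^{Cr}$ and $r\le\log n$, so that Theorem~\ref{thm:main} does not apply. Any answers to fewer than $L$ tests that arise from a nonempty set also arise from a nonempty subset of size at most $L$. By induction on the rounds, an $L$-admissible procedure with fewer than $L$ tests thus works for all sets, within the same budget. Hence
\[
W_n^{(r)}(L)\ge\max\bigl\{\log n,\ \min\{L,W_n^{(r)}(n)\}\bigr\},
\]
where $W_n^{(r)}(n)$ is the quantity estimated by \citet{GV}. By Proposition~\ref{prop:upper} and the inequality $W_n^{(r)}(L)\le W_n^{(r)}(n)$, this bound is tight within a factor $O(\log L)$.
\end{enumerate}

\section{Numerical illustration}\label{sec:num}
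The constants in the proofs are not optimized, but the digit-by-digit search has a simple explicit version for $L=2$. Use $r-1$ digits in base $u$, and the $s$ tests from the case $j=1$ of Lemma~\ref{lem:gadget} for each digit. At most one digit can fail. If it does, test its $u$ sub-blocks individually in one extra round. The total is at most $1+(r-1)s+u$. Table~\ref{tab:num} compares this count with the lower bound $rn^{1/r}-2r+1$ that holds when $|E|$ is unrestricted.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$r$ & $u$ & $s$ & sufficient when $|E|\le2$ & necessary when $|E|$ is unrestricted\\
\hline
5 & 178 & 10 & 219 & 307\\
6 & 64 & 8 & 105 & 179\\
7 & 32 & 7 & 75 & 123\\
8 & 20 & 6 & 63 & 92\\
\hline
\end{tabular}
\caption{Worst-case numbers of tests for $n=10^9$, where $\log n\approx29.9$.}
\label{tab:num}
\end{table}

\section{Conclusion and future directions}\label{sec:concl}
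For fixed $L\ge2$ and large $n$, restricting the search for one of at most $L$ excellent elements to $r$ rounds costs an additional $\Theta((L/r)\log n)$ tests in the worst case. The lower bound rests on two facts. An extremally chosen mask limits what a round reveals about any subset of the excellent elements, and the elements that are still exposed can be replaced at a cost that decreases geometrically. Three problems remain open.
\begin{enumerate}[(i)]
\item \emph{The remaining range.} For $n<L^{Cr}$ our bounds can differ by a factor $O(\log L)$. We conjecture that
\[
W_n^{(r)}(L)=\Theta\bigl(\log n+L\log(1+rn^{1/r}/L)\bigr)
\]
for all $1\le L\le n$ and $r\le\log n$.
\item \emph{Sharp constants.} It is not known whether $W_n^{(r)}(L)/\log n$ converges for all fixed $L$ and $r$, or what the best constant multiplying $L/r$ is.
\item \emph{Incorrect answers.} Our lower bound still holds when some answers may be false. The matching tradeoff between rounds, tests and errors has yet to be found.
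\end{enumerate}

\begin{thebibliography}{99}
\bibitem[Ahlswede et~al.(2012)]{ADL} R.~Ahlswede, C.~Deppe and V.~S. Lebedev. Finding one of $D$ defective elements in some group testing models. \emph{Problems of Information Transmission}, 48(2):173--181, 2012.

\bibitem[Alon and Asodi(2006)]{AA} N.~Alon and V.~Asodi. Tracing a single user. \emph{European Journal of Combinatorics}, 27(8):1227--1234, 2006.

\bibitem[Alweiss et~al.(2021)]{ALWZ} R.~Alweiss, S.~Lovett, K.~Wu and J.~Zhang. Improved bounds for the sunflower lemma. \emph{Annals of Mathematics}, 194(3):795--815, 2021.

\bibitem[Assadi et~al.(2020)]{ACK} S.~Assadi, D.~Chakrabarty and S.~Khanna. Graph connectivity and single element recovery via linear and OR queries. arXiv:2007.06098, 2020.

\bibitem[Bshouty(2026)]{Bshouty} N.~H. Bshouty. A tight scale-locality bound for partial detection in non-adaptive group testing. arXiv:2608.11858, 2026.

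\bibitem[Bshouty and Haddad-Zaknoon(2023)]{BH} N.~H. Bshouty and C.~A. Haddad-Zaknoon. On detecting some defective items in group testing. arXiv:2307.04822, 2023.

\bibitem[Chakrabarti and Stoeckl(2021)]{CS} A.~Chakrabarti and M.~Stoeckl. The element extraction problem and the cost of determinism and limited adaptivity in linear queries. arXiv:2107.05810, 2021.

\bibitem[Cs\H{u}r\"os and Ruszink\'o(2005)]{CR} M.~Cs\H{u}r\"os and M.~Ruszink\'o. Single-user tracing and disjointly superimposed codes. \emph{IEEE Transactions on Information Theory}, 51(4):1606--1611, 2005.

\bibitem[De~Bonis et~al.(2005)]{DGV} A.~De~Bonis, L.~G\k{a}sieniec and U.~Vaccaro. Optimal two-stage algorithms for group testing problems. \emph{SIAM Journal on Computing}, 34(5):1253--1270, 2005.

\bibitem[Gerbner and Vizer(2016)]{GV} D.~Gerbner and M.~Vizer. Rounds in a combinatorial search problem. arXiv:1611.10133, 2016.

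\bibitem[G\"o\"os et~al.(2017)]{GPW} M.~G\"o\"os, T.~Pitassi and T.~Watson. Query-to-communication lifting for BPP. In \emph{Proceedings of FOCS}, 2017.

\bibitem[Katona(2011)]{Katona} G.~O.~H. Katona. Finding at least one excellent element in two rounds. \emph{Journal of Statistical Planning and Inference}, 141:2946--2952, 2011.

\bibitem[Mossel et~al.(2022)]{MNSZ} E.~Mossel, J.~Niles-Weed, N.~Sun and I.~Zadik. A second moment proof of the spread lemma. arXiv preprint, 2022.

\bibitem[Nagananda and Kim(2026)]{NK} Nagananda K~G and J.~S. Kim. Statistical two-round search for one excellent element. arXiv:2605.15612, 2026.

\bibitem[Petridis(2012)]{Pet} G.~Petridis. New proofs of Pl\"unnecke-type estimates for product sets in groups. \emph{Combinatorica}, 32(6):721--733, 2012.

\bibitem[Talagrand(2010)]{Tal} M.~Talagrand. Are many small sets explicitly small? In \emph{Proceedings of STOC}, 2010.

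\bibitem[Vorobyev(2019)]{Vor} I.~Vorobyev. A new algorithm for two-stage group testing. arXiv:1901.06740, 2019.
\end{thebibliography}

\end{document}
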